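\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\epsl}{\varepsilon_{\mathrm{l}}}
\newcommand{\Ph}{\hat{P}}
\newcommand{\Vh}{\hat{V}}
\newcommand{\pih}{\hat{\pi}}
\newcommand{\pib}{\bar{\pi}_T}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\clip}{clip}

\title{A Short Proof of Near-Optimal Sample Complexity Bounds\\ for Constrained MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
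The sample complexity of discounted constrained Markov decision processes (CMDPs) with a generative model was determined by Vaswani, Yang and Szepesv\'ari (2022), through a long argument that imports substantial machinery from unconstrained MDPs. We give a short, self-contained proof for the same algorithm and the full range of target errors $\eps$. It shows that (i) under \emph{relaxed feasibility}, $\tilde O\big(\frac{SA\log(1/\delta)}{(1-\gamma)^3\eps^2}\big)$ samples suffice, and (ii) under \emph{strict feasibility} with Slater constant $\zeta$, $\tilde O\big(\frac{SA\log(1/\delta)}{(1-\gamma)^5\eps^2\zeta^2}\big)$ samples suffice. The main new step removes the dependence between the learned policy and the samples by integrating over one scalar. It replaces the action-gap lemma, the policy-stability lemma and the net of absorbing MDPs. The proof also needs neither a higher-order variance expansion nor strong duality. Finally, we prove the matching lower bound with a simpler instance, in which the probability of a single action serves as the test.
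\end{abstract}

\section{Introduction}
\label{sec:intro}

A reinforcement learning agent often has to maximize one quantity while keeping another under control, as when a network maximizes throughput on a power budget. Constrained Markov decision processes (CMDPs)~\cite{altman} model this with a reward $r$ whose value is maximized and a constraint reward $c$ whose value must reach a threshold. When the transitions are unknown, the basic statistical question is how many samples from a simulator, or \emph{generative model}, are needed to find an $\eps$-optimal policy.

Vaswani, Yang and Szepesv\'ari~\cite[Theorems 2, 3 and 8]{vys} answered this question up to logarithmic factors. With $S$ states, $A$ actions and effective horizon $H=1/(1-\gamma)$, the answer is $SAH^3/\eps^2$ if the constraint may be violated by $\eps$. It is $SAH^5/(\eps^2\zeta^2)$ if no violation is allowed, where $\zeta$ is the Slater constant. \emph{Our aim is a short proof of these results from textbook inequalities.}

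The algorithm of~\cite{vys} computes optimal policies for slightly perturbed Lagrangian rewards $r+\lambda c$ in an empirical model. The difficulty is to show that the same samples evaluate these policies accurately under $r$ and $c$ \emph{separately}. The original proof follows Agarwal et al.~\cite{aky} and Li et al.~\cite{li}. It shows that the perturbation creates an action gap, that the gap makes the optimal policy stable, and that this policy is therefore captured by a net of absorbing MDPs. It then applies Bernstein's inequality to a hierarchy of iterated variances. The gap lemma and the analysis of the hierarchy are imported from~\cite{li}. The optimization part adds strong duality, a bound on the optimal multiplier, and two sensitivity arguments.

Later work on CMDPs retains much of this machinery. Wei et al.~\cite{wly} use gaps, absorbing MDPs and the hierarchy for average-reward CMDPs, and Lu~\cite{lu} uses the hierarchy for factored CMDPs. Liu et al.~\cite{lyv} recover the tabular rates with a different, model-free algorithm, by analyzing mirror-descent value iteration and a separate evaluation routine. For unconstrained MDPs, Zurek and Chen removed the perturbation~\cite{zc24}, and recently removed the net and simplified the error decomposition~\cite{zc26}. Their decoupling argument concerns the optimal value function of the reward being optimized, which here would be the Lagrangian. One could combine it with a reduction like that of~\cite{lyv} and a fresh batch of evaluation samples. That route changes the algorithm, and requires a planning guarantee, an evaluation guarantee and a primal-dual analysis with an inexact oracle. We need only an evaluation guarantee, and make the following contributions.

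\textbf{Decoupling by integration}: In Section~\ref{sec:concentration}, we show that a Bernstein inequality for fixed policies also holds for the perturbed empirical optimal policy, at a polynomial cost in the failure probability (Lemma~\ref{lem:decouple}). We have not found this argument in earlier work.

\textbf{Upper-bounds under relaxed and strict feasibility}: In Sections~\ref{sec:relaxed} and~\ref{sec:strict}, we prove both upper bounds for every $\eps\in(0,H]$. We keep the algorithm of~\cite{vys}, the explicit parameters in its two theorems, and the orders of the remaining parameters.

\textbf{Lower-bound under strict feasibility}: In Section~\ref{sec:lower}, we prove the matching lower bound for adaptive algorithms and every $\zeta\in(0,H]$. The original proof solves several linear programs over occupancy measures. Ours tracks the probability of the first action.

\textbf{Overview of techniques}: Fix a state $s$. Once the optimal empirical value $u$ at $s$ is given, the optimal policy at the other states does not depend on the samples at $s$. This observation underlies the absorbing MDPs of~\cite{aky}. Instead of discretizing $u$, we note that the set of $u$ for which Bernstein's inequality fails has small expected length. By the Bellman equation at $s$, the perturbation of the chosen action is a Lipschitz function of $u$. A uniformly distributed perturbation is therefore unlikely to place $u$ in that set. Exposing one random coefficient last is familiar from smoothed analysis~\cite{bv} and from~\cite{li}, where it produces gaps. We apply it directly to the failure set.

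The other ingredients adapt known ideas. Lemma~\ref{lem:variance} is a total-variance argument~\cite{amk} that closes in one step. Zurek and Chen~\cite{zc26} already showed that such first-order Bernstein inequalities suffice for all $\eps$, and we claim no novelty for this lemma. Theorem~\ref{thm:pd} is the dual subgradient analysis of Nedi\'c and Ozdaglar~\cite{no}, with rounding treated as a gradient error. Mixing with a Slater policy is standard; see, e.g.,~\cite{lu}. The lower bound uses the self-loop of~\cite{amk,fyy}, and the routing tree and two-arm intuition of~\cite{vys}. It ends with the change of measure of~\cite{kcg}; a similar row-by-row argument appears in~\cite{lu}.

Apart from basic facts about MDPs, we quote two results: the empirical Bernstein inequality~\eqref{eq:bernstein} and the change-of-measure inequality~\eqref{eq:change}.

\section{Problem Formulation}
\label{sec:problem}

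A CMDP has $S$ states, $A$ actions, next-state distributions $P_{sa}$, rewards $r(s,a),c(s,a)\in[0,1]$, an initial distribution $\rho$, a discount factor $\gamma\in[0,1)$ and a threshold $b\in[0,H]$, where $H:=1/(1-\gamma)$. For a reward $\beta$ and a policy $\pi$, let $V^\pi_\beta(s):=\E^\pi[\sum_{t\ge0}\gamma^t\beta(s_t,a_t)\mid s_0=s]$, and let $V_\beta^\pi(\rho)$ be its average over $s\sim\rho$. A \emph{mixture} draws one policy at time zero and follows it forever, so its value is the corresponding average of values. The problem is
\[
\max_\pi V_r^\pi(\rho)\quad\text{subject to}\quad V_c^\pi(\rho)\ge b .
\]
We assume that it is feasible. It then has a stationary, possibly stochastic, solution $\pi^*$~\cite{altman}, whose value we denote by $V_r^*(\rho)$. Let $\pi_c^*$ be a stationary maximizer of $V_c^\pi(\rho)$. The \emph{Slater constant} is $\zeta:=V_c^{\pi_c^*}(\rho)-b\in[0,H]$.

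Only $P$ is unknown. A query $(s,a)$ to the generative model returns an independent sample from $P_{sa}$. There are two objectives for the output policy $\pih$.

\textbf{Relaxed feasibility}:
\begin{equation}
V_r^{\pih}(\rho)\ge V_r^*(\rho)-\eps\quad\text{and}\quad V_c^{\pih}(\rho)\ge b-\eps .
\label{eq:relaxed}
\end{equation}

\textbf{Strict feasibility} (for $\zeta>0$):
\begin{equation}
V_r^{\pih}(\rho)\ge V_r^*(\rho)-\eps\quad\text{and}\quad V_c^{\pih}(\rho)\ge b .
\label{eq:strict}
\end{equation}

\section{Methodology}
\label{sec:method}

Algorithm~\ref{alg:main} is the algorithm of~\cite{vys}. We write $\Vh$ for values under the empirical transitions $\Ph$, and $\clip$ for the projection onto $[0,U]$. The policy $\pih_\lambda$ is the deterministic policy that is greedy for the optimal value function of the MDP $(\Ph,r_p+\lambda c)$, with ties broken in a fixed order.\footnote{The optimal policy is almost surely unique, so every exact MDP solver returns it. Indeed, if deterministic policies satisfy $\pi(s)=a\ne\pi'(s)$, the difference of their values at $s$ is strictly increasing in $\xi(s,a)$, and so vanishes with probability zero.}

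\begin{algorithm}[ht]
\caption{Model-based primal-dual algorithm of~\cite{vys}}
\label{alg:main}
\DontPrintSemicolon
\KwIn{$N$, $b'$, $\omega$, $U$, $\epsl$, $T$, $\eta$.}
Draw $N$ samples from each $P_{sa}$ and let $\Ph_{sa}$ be their empirical distribution.\;
Set $r_p=r+\xi$, where the $\xi(s,a)$ are independent and uniform on $[0,\omega]$.\;
Set $\Lambda=\{0,\epsl,2\epsl,\dots,U\}$ and $\lambda_0=0$.\;
\For{$t=0,\dots,T-1$}{
Compute $\pi_t=\pih_{\lambda_t}$.\;
Let $\lambda_{t+1}$ be a point of $\Lambda$ nearest to $\clip\big(\lambda_t-\eta\,(\Vh_c^{\pi_t}(\rho)-b')\big)$.\;
}
\KwOut{The uniform mixture $\pib$ of $\pi_0,\dots,\pi_{T-1}$.}
\end{algorithm}

In each setting we will choose $b'\in[-H/2,H]$, $\omega\in(0,1]$, $U\ge1$ and a tolerance $\kappa\in(0,H/2]$. We assume these ranges throughout. Given $\delta\in(0,1)$, the other parameters are
\begin{gather}
T=\left\lceil\frac{4U^2H^2}{\kappa^2}\right\rceil,\qquad
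\eta=\frac{U}{H\sqrt T},\qquad
\epsl=\frac{U}{\lceil U/(\eta\kappa)\rceil}=\Theta\!\left(\frac{\kappa^2}{H^2}\right),
\label{eq:par-opt}\\
L=\log\frac{24\,SA\,|\Lambda|\,(2+U)H}{\omega\delta},\qquad
N=\left\lceil\frac{16LH^3}{\kappa^2}\right\rceil .
\label{eq:par-stat}
\end{gather}
Write $R(\pi):=\Vh^\pi_{r_p}(\rho)$ for the empirical objective and $g(\pi):=\Vh_c^\pi(\rho)-b'$ for the empirical slack. The following deterministic result is proved in Appendix~\ref{app:pd}.

\begin{theorem}[Primal-dual guarantee]
\label{thm:pd}
Use the parameters~\eqref{eq:par-opt}, and suppose that some policy $\pi^+$ has $g(\pi^+)\ge\kappa+2(1+\omega)H/U$. Then $g(\pib)\ge-2\kappa$, and $R(\pib)\ge R(\pi)-\kappa$ for every policy $\pi$ with $g(\pi)\ge\kappa$.
\end{theorem}

Call a policy $\pi$ \emph{accurate} if $|\Vh_\beta^\pi(\rho)-V_\beta^\pi(\rho)|\le\kappa$ for both $\beta=r$ and $\beta=c$. Mixtures of accurate policies are accurate. Note that $\Vh_r^\pi(\rho)\le R(\pi)\le \Vh_r^\pi(\rho)+\omega H$ for all $\pi$. Hence, if Theorem~\ref{thm:pd} applies, $g(\pi)\ge\kappa$, and both $\pi$ and $\pib$ are accurate, then
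\begin{equation}
V_c^{\pib}(\rho)\ge b'-3\kappa\qquad\text{and}\qquad V_r^{\pib}(\rho)\ge V_r^\pi(\rho)-\omega H-3\kappa .
\label{eq:transfer}
\end{equation}
Theorem~\ref{thm:conc} in Section~\ref{sec:concentration} shows that $\pi^*$, $\pi_c^*$ and $\pib$ are all accurate with probability at least $1-\delta$. In the next two sections we work on this event, and it only remains to choose $\pi^+$ and $\pi$.

\section{Upper-bound under Relaxed Feasibility}
\label{sec:relaxed}

Here the threshold is lowered, so $\pi^*$ itself has enough slack.

\begin{theorem}
\label{thm:relaxed}
Let $\eps\in(0,H]$ and $\delta\in(0,1)$. Set $b'=b-\frac{3\eps}{8}$, $\omega=\frac{\eps}{8H}$, $U=\frac{32H}{5\eps}$ and $\kappa=\frac{\eps}{100}$, so that \eqref{eq:par-opt}--\eqref{eq:par-stat} give
\[
N=O\!\left(\frac{H^3}{\eps^2}\log\frac{2SAH^2}{\eps\delta}\right),\qquad
T=\Theta\!\left(\frac{H^4}{\eps^4}\right),\qquad
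\epsl=\Theta\!\left(\frac{\eps^2}{H^2}\right).
\]
With probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} satisfies~\eqref{eq:relaxed}.
\end{theorem}

\begin{proof}
Since $\pi^*$ is feasible and accurate, and $\omega\le\frac18$,
\[
g(\pi^*)\ge\tfrac{3}{8}\eps-\kappa\ge\kappa+\tfrac{45}{128}\eps\ge\kappa+2(1+\omega)H/U .
\]
So we may take $\pi^+=\pi=\pi^*$. By~\eqref{eq:transfer}, the constraint violation is at most $3\eps/8+3\kappa<\eps$, and the suboptimality is at most $\eps/8+3\kappa<\eps$.
\end{proof}

The total number of samples is $SAN=\tilde O(SAH^3/\eps^2)$, with no dependence on $\zeta$.

\section{Upper-bound under Strict Feasibility}
\label{sec:strict}

Here the threshold is raised, and we create slack by mixing a little of $\pi_c^*$ into $\pi^*$.

\begin{theorem}
\label{thm:strict}
Let $\zeta>0$, $\eps\in(0,H]$ and $\delta\in(0,1)$. Set $b'=b+\frac{\eps\zeta}{20H}$, $\omega=\frac{\eps}{10H}$, $U=\frac{4(1+\omega)H}{\zeta}$ and $\kappa=\frac{\eps\zeta}{100H}$, so that \eqref{eq:par-opt}--\eqref{eq:par-stat} give
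\[
N=O\!\left(\frac{H^5}{\eps^2\zeta^2}\log\frac{2SAH^3}{\eps\zeta\delta}\right),\qquad
T=\Theta\!\left(\frac{H^6}{\eps^2\zeta^4}\right),\qquad
\epsl=\Theta\!\left(\frac{\eps^2\zeta^2}{H^4}\right).
\]
With probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} satisfies~\eqref{eq:strict}.
\end{theorem}

\begin{proof}
We have $b'=b+5\kappa$ and $\kappa\le\min\{\eps,\zeta\}/100$. Since $\pi_c^*$ is accurate,
\[
g(\pi_c^*)\ge\zeta-6\kappa\ge\kappa+\zeta/2=\kappa+2(1+\omega)H/U,
\]
so we may take $\pi^+=\pi_c^*$. Let $\pi$ be the mixture with weight $7\kappa/\zeta=0.07\eps/H$ on $\pi_c^*$ and the remaining weight on $\pi^*$. Then $V_r^\pi(\rho)\ge V_r^*(\rho)-0.07\eps$ and $V_c^\pi(\rho)\ge b+7\kappa$. As $\pi$ is accurate, $g(\pi)\ge\kappa$. By~\eqref{eq:transfer}, $V_c^{\pib}(\rho)\ge b+2\kappa$, and the suboptimality is at most $0.07\eps+0.1\eps+3\kappa<\eps$.
\end{proof}

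The total number of samples is $\tilde O(SAH^5/(\eps^2\zeta^2))$. The proof uses only $V_c^{\pi_c^*}(\rho)\ge b+\zeta$, so $\zeta$ may be replaced throughout by any positive lower bound on the Slater constant.

\section{Bounding the concentration terms}
\label{sec:concentration}

We now show that the policies used above are accurate. The empirical Bernstein inequality~\cite[Theorem 1]{ams} states that for a fixed pair $(s,a)$, a fixed $V\in[0,H]^S$ and $L>0$, with probability at least $1-3e^{-L}$,
\begin{equation}
\big|(\Ph_{sa}-P_{sa})V\big|\le\sqrt{\frac{2L\Var_{\Ph_{sa}}(V)}{N}}+\frac{3HL}{N},
\label{eq:bernstein}
\end{equation}
where $\Var_{\Ph_{sa}}(V):=\Ph_{sa}(V^2)-(\Ph_{sa}V)^2$.

\begin{definition}
A pair $(s,a)$ is \emph{bad} for a stationary policy $\pi$ if~\eqref{eq:bernstein} fails for $V=V_r^\pi$ or for $V=V_c^\pi$.
\end{definition}

These are true value functions of unperturbed rewards. Whether $(s,a)$ is bad for $\pi$ therefore depends only on $\pi$ and the samples at $(s,a)$. For a fixed $\pi$, it happens with probability at most $6e^{-L}$. The first lemma below is deterministic, and the second handles the data-dependent policies. Both are proved in Appendix~\ref{app:conc}.

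\begin{lemma}
\label{lem:variance}
Let $N\ge16LH^3/\kappa^2$ and let $\pi$ be stationary. If no pair with $\pi(a|s)>0$ is bad for $\pi$, then $\pi$ is accurate.
\end{lemma}

\begin{lemma}[Decoupling by integration]
\label{lem:decouple}
Let $B:=(2+U)H$. For each fixed $\lambda\in[0,U]$ and each pair $(s,a)$,
\[
\Pr\big[\,\pih_\lambda(s)=a\text{ and }(s,a)\text{ is bad for }\pih_\lambda\,\big]\le\frac{12B}{\omega}\,e^{-L}.
\]
\end{lemma}

\begin{theorem}
\label{thm:conc}
With $L$ and $N$ as in~\eqref{eq:par-stat}, with probability at least $1-\delta$, the policies $\pi^*$, $\pi_c^*$ and $\pih_\lambda$ for all $\lambda\in\Lambda$ are accurate. In particular, so is $\pib$.
\end{theorem}

\begin{proof}
The policies $\pi^*$ and $\pi_c^*$ are fixed. By Lemma~\ref{lem:decouple} and a union bound, the probability that one of the listed policies uses a pair that is bad for it is at most $SA\,(12+12|\Lambda|B/\omega)\,e^{-L}\le\delta$. Otherwise Lemma~\ref{lem:variance} applies to all of them.
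\end{proof}

\section{Lower-bound under strict feasibility}
\label{sec:lower}

An algorithm is \emph{$(\eps,\delta)$-sound} if, on every instance, it stops almost surely and satisfies~\eqref{eq:strict} with probability at least $1-\delta$. It may be randomized, choose its queries adaptively, and know $\zeta$.

In our instance the agent starts by choosing between a safe state with no reward and a tree with reward value $\Theta(H)$. The constraint value is $b+\zeta$ for the safe state and $b-\zeta$ for the tree, so a feasible policy enters the tree with probability at most $1/2$. If one hidden action in the tree raises the constraint value by $d$, this probability can grow by about $d/(4\zeta)$. For $d$ of order $\eps\zeta/H$, every $\eps$-optimal policy must then enter with probability above $1/2$. A sound algorithm thus has to decide whether such an action exists. Appendix~\ref{app:lower} gives the construction and the proof.

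\begin{theorem}
\label{thm:lower}
Let $S\ge4$, $A\ge2$, $1-\frac{1}{2\log_2S}\le\gamma<1$, $\zeta\in(0,H]$, $\eps\in(0,H/90]$ and $\delta\in(0,1/4)$. There is a CMDP with $S$ states, $A$ actions and Slater constant $\zeta$ on which every $(\eps,\delta)$-sound algorithm makes, in expectation,
\[
\Omega\!\left(\frac{SA\,H^5}{\eps^2\zeta^2}\log\frac1{4\delta}\right)
\]
queries. The implied constant is absolute.
\end{theorem}

This matches Theorem~\ref{thm:strict} up to logarithmic factors, and gives~\cite[Theorem 8]{vys} with explicit ranges for the parameters.

\section{Discussion}
\label{sec:discussion}

The algorithm and the rates are those of~\cite{vys}; our contribution is the proof. Earlier analyses use the perturbation to separate the best action from the others. Lemma~\ref{lem:decouple} uses only its bounded density. The lemma also makes no use of the form of~\eqref{eq:bernstein}, so it applies to any property of a policy and one row of samples that fails with small probability for each fixed policy. As in~\cite{vys}, the empirical MDPs are solved exactly and the output is a mixture. We do not address the question, raised there, of allowing an arbitrary black-box CMDP planner.

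\appendix
\section*{Supplementary material}

\section{Proof for the primal-dual algorithm}
\label{app:pd}

\begin{proof}[Proof of Theorem~\ref{thm:pd}]
Since $0,U\in\Lambda$, rounding has no effect when clipping is active. Otherwise it moves the iterate by at most $\epsl\le\eta\kappa$. We can therefore write
\[
\lambda_{t+1}=\clip(\lambda_t-\eta g_t),\qquad\text{where } |g_t-g(\pi_t)|\le\kappa\text{ and hence }|g_t|\le2H .
\]
The policy $\pi_t$ maximizes $R+\lambda_tg$, so every policy $\pi$ satisfies
\begin{equation}
R(\pi)-R(\pi_t)\le\lambda_t\big(g_t+\kappa-g(\pi)\big).
\label{eq:best}
\end{equation}

The iterates are never clipped from above. If $\lambda_t\ge U/2$, then~\eqref{eq:best} for $\pi^+$, together with $0\le R\le(1+\omega)H$, gives $\lambda_tg_t\ge(1+\omega)H\,(2\lambda_t/U-1)\ge0$, so $g_t\ge0$. If $\lambda_t<U/2$, the step has size at most $2\eta H=2U/\sqrt T\le U/2$, because $T\ge16$. Thus $\lambda_{t+1}=\max\{0,\lambda_t-\eta g_t\}$, and so
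\[
\lambda_{t+1}\ge\lambda_t-\eta g_t
\qquad\text{and}\qquad
\lambda_{t+1}^2\le\lambda_t^2-2\eta\lambda_tg_t+4\eta^2H^2 .
\]
Summing over $t<T$, with $\lambda_0=0$ and $0\le\lambda_T\le U$, gives
\[
\frac1T\sum_tg_t\ge-\frac{U}{\eta T}=-\frac{H}{\sqrt T}\ge-\kappa
\qquad\text{and}\qquad
\frac1T\sum_t\lambda_tg_t\le2\eta H^2=\frac{2UH}{\sqrt T}\le\kappa .
\]
The first bound yields $g(\pib)\ge-2\kappa$. If $g(\pi)\ge\kappa$, the right side of~\eqref{eq:best} is at most $\lambda_tg_t$, so the second bound yields $R(\pi)-R(\pib)\le\kappa$.
\end{proof}

\section{Concentration proofs}
\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
Fix $\beta\in\{r,c\}$. Let $V:=V_\beta^\pi$, $Q:=\beta+\gamma PV$ and $\Delta:=\gamma(\Ph-P)V$. Then $V$ and $Q$ take values in $[0,H]$, and
\[
Q-\gamma\Ph V=\beta-\Delta .
\]
For a function $f$ of the pair, or of the state alone, let $\mu[f]$ be the expectation of $\sum_t\gamma^tf(s_t,a_t)$ when $\pi$ is run from $\rho$ in the \emph{empirical} model. Then $\mu[1]=H$ and $\mu[\beta]=\Vh_\beta^\pi(\rho)$. For a function $f$ of the state, telescoping gives
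\begin{equation}
\mu[f]-\gamma\,\mu[\Ph f]=\E_{s\sim\rho}f(s).
\label{eq:flow}
\end{equation}
Since $V(s)=\sum_a\pi(a|s)Q(s,a)$, we also have $\mu[V]=\mu[Q]$ and $\mu[V^2]\le\mu[Q^2]$.

Taking $f=V$ in~\eqref{eq:flow} gives $V_\beta^\pi(\rho)=\mu[\beta-\Delta]=\Vh_\beta^\pi(\rho)-\mu[\Delta]$. It therefore suffices to show that $E:=\mu[|\Delta|]$ is at most $\kappa$. Taking $f=V^2$ gives $\gamma^2\mu[\Ph (V^2)]\le\mu[V^2]\le\mu[Q^2]$, and hence
\[
\gamma^2\mu\big[\Var_{\Ph}(V)\big]\le\mu\big[Q^2-(\gamma\Ph V)^2\big]\le2H\,\mu\big[|\beta-\Delta|\big]\le2H(H+E).
\]
Let $q:=\sqrt{LH/N}\le\kappa/(4H)\le1/4$. By hypothesis, \eqref{eq:bernstein} holds at every pair that $\pi$ uses. The Cauchy--Schwarz and AM--GM inequalities now give
\[
E\le\sqrt{\frac{2L}{N}\cdot H\cdot2H(H+E)}+\frac{3H^2L}{N}
=2q\sqrt{H(H+E)}+3q^2H\le q(2H+E)+3q^2H .
\]
As $q\le1/4$, this implies $\frac34E\le\frac{11}4qH$. Thus $E\le4qH\le\kappa$.
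\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
Let $\alpha:=r_p+\lambda c$. For $u\in[0,B]$, let $W_u$ solve the empirical Bellman equations with the value at $s$ pinned to $u$:
\begin{equation}
W_u(s)=u,\qquad W_u(s')=\max_{a'}\big\{\alpha(s',a')+\gamma\Ph_{s'a'}W_u\big\}\quad(s'\ne s).
\label{eq:pinned}
\end{equation}
The right side is a $\gamma$-contraction, so there is exactly one solution. Moreover, $\|W_u-W_v\|_\infty\le\max\{|u-v|,\gamma\|W_u-W_v\|_\infty\}$, which implies $\|W_u-W_v\|_\infty\le|u-v|$. Let $\pi_u$ play $a$ at $s$ and the maximizer in~\eqref{eq:pinned} elsewhere, with ties broken as for $\pih_\lambda$. Define
\[
D:=\{u\in[0,B]:(s,a)\text{ is bad for }\pi_u\},\qquad
h(u):=u-\gamma\Ph_{sa}W_u-r(s,a)-\lambda c(s,a),
\]
and write $|\cdot|$ for the length (Lebesgue measure) of a set.\footnote{Once the samples are fixed, $W_u$ is piecewise affine in $(u,\xi)$ with finitely many polyhedral pieces. So $D$ and $h(D)$ are finite unions of intervals, and all events in this proof are measurable.}

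The system~\eqref{eq:pinned} involves neither the samples nor the perturbations at $s$. This has two consequences. First, for each fixed $u$, the policy $\pi_u$ is independent of the samples at $(s,a)$, so
\[
\E|D|=\int_0^B\Pr[u\in D]\,du\le6Be^{-L}.
\]
Second, $\xi(s,a)$ is independent of $(D,h)$. It is uniform on $[0,\omega]$ and $h$ is $2$-Lipschitz, so
\[
\Pr[\xi(s,a)\in h(D)]\le\frac{\E|h(D)|}{\omega}\le\frac{2\,\E|D|}{\omega}\le\frac{12B}{\omega}\,e^{-L}.
\]

Now suppose that $\pih_\lambda(s)=a$ and that $(s,a)$ is bad for $\pih_\lambda$. Let $\Vh_\alpha^*$ be the optimal value function of $(\Ph,\alpha)$, and put $u:=\Vh_\alpha^*(s)\in[0,B]$. Then $\Vh_\alpha^*$ solves~\eqref{eq:pinned}, so $W_u=\Vh_\alpha^*$, $\pi_u=\pih_\lambda$ and $u\in D$. The Bellman equation at $s$ is $u=\alpha(s,a)+\gamma\Ph_{sa}W_u$, which says that $\xi(s,a)=h(u)$. Hence $\xi(s,a)\in h(D)$, and the lemma follows.
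\end{proof}

\section{Proof of the lower bound}
\label{app:lower}

We use the following change-of-measure inequality~\cite[Lemma 1 and Eq.~(3)]{kcg}, with state-action pairs as arms. Suppose that two generative models differ at only one pair, where their next-state distributions $\nu$ and $\nu'$ are mutually absolutely continuous. Consider an adaptive algorithm that stops almost surely in both, and let $K$ be its number of queries to this pair. If an event determined by its output has probability at least $1-\delta$ in the first model and at most $\delta<1/2$ in the second, then, in the first model,
\begin{equation}
\E[K]\,\KL(\nu\,\|\,\nu')\ge\log\frac{1}{2.4\,\delta}\ge\log\frac1{4\delta}.
\label{eq:change}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Hard instance.}
Let $m:=\lfloor\log_2(S-2)\rfloor\ge1$ and $n:=2^{m-1}\ge S/5$. The assumption on $\gamma$ gives $\gamma\ge3/4$ and $\gamma^m\ge1-m(1-\gamma)\ge1/2$. Take a start state $o$, two absorbing states $y$ and $z$, and a complete binary tree with $n$ leaves. These are $2^m+2\le S$ states; any remaining states are absorbing and unreachable.

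At $o$, action $1$ leads to the root of the tree and all other actions lead to $y$. At an internal node, action $1$ leads to the left child and all other actions lead to the right child. An agent that enters the tree thus reaches a leaf at time $m$. Each of the $nA$ leaf-action pairs $j$ stays at its leaf with probability $p_j$ and otherwise moves to $z$.

\textbf{Hypotheses.}
An agent that enters the tree and repeats a pair with loop probability $p$ spends expected discounted time $f(p):=\gamma^m/(1-\gamma p)$ at the leaves. We have
\[
f_0:=f(\gamma)=\frac{\gamma^mH}{1+\gamma}\le\frac47\gamma H,
\qquad
f'(p)\ge\frac{\gamma^{m+1}H^2}{(1+\gamma)^2}\ge\frac{H^2}{9}\quad\text{for }p\in[\gamma,1].
\]
Let $d\in(0,H/18]$, to be chosen below. There is then a $\bar p\in(\gamma,\gamma+9d/H^2]$ with $f(\bar p)=f_0+d$, and it satisfies $1-\bar p\ge1/(2H)$. In the model $M_0$, every loop probability is $\gamma$. The model $M_j$ differs from $M_0$ only in that $p_j=\bar p$. Bounding the KL divergence by the $\chi^2$ divergence,
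\begin{equation}
\KL\big(\Ber(\gamma)\,\|\,\Ber(\bar p)\big)\le\frac{(\bar p-\gamma)^2}{\bar p(1-\bar p)}\le\frac{216\,d^2}{H^3}.
\label{eq:kl}
\end{equation}
Given that the agent enters the tree, its expected discounted time at the leaves is exactly $f_0$ in $M_0$. In $M_j$ it is at most $f_0+d$, with equality if the agent goes to the pair $j$ and repeats it.

\textbf{Near-optimal policies.}
Let $x$ be the probability that a policy plays action $1$ at $o$. We choose $r$, $c$ and $b$, common to all the models, and $d\le40\eps\zeta/H$, so that the Slater constant is always $\zeta$ and
\begin{equation}
\text{a policy satisfying~\eqref{eq:strict} has } x\le\tfrac12\text{ in }M_0\text{, and } x>\tfrac12\text{ in each }M_j .
\label{eq:test}
\end{equation}
Rewards that are not specified are zero. The rewards at $y$ below are at most $\frac47+\frac13<1$.

\emph{Case 1: $\zeta\le H/8$.} Set $d:=8\eps\zeta/H\le\min\{\eps,\zeta\}$. Let $r=1$ at the leaves and at $z$. Let $c=1$ at the leaves, $c=(f_0+2\zeta)/(\gamma H)$ at $y$, and $b:=f_0+\zeta$. In every model, the reward value is $x\gamma^mH$, and the largest constraint value is $b+\zeta$, attained by moving to $y$. In $M_0$, the constraint value is $b+\zeta-2\zeta x$, so feasibility forces $x\le1/2$. In $M_j$, a policy that uses $j$ has constraint value $b+\zeta-(2\zeta-d)x$. It is feasible for
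\[
x=x^*:=\frac{\zeta}{2\zeta-d}>\frac12+\frac{d}{4\zeta}=\frac12+\frac{2\eps}{H},
\]
and $x^*\le1$. Hence $\eps$-optimality forces $x\ge x^*-\eps/(\gamma^mH)>1/2$.

\emph{Case 2: $\zeta>H/8$.} Set $d:=5\eps$, $c\equiv1$ and $b:=H-\zeta$, so that every policy has constraint value $b+\zeta$. Let $r=1$ at the leaves and $r=(f_0+2\eps)/(\gamma H)$ at $y$. In $M_0$, the suboptimality is $2\eps x$, which forces $x\le1/2$. In $M_j$, it is at least $3\eps(1-x)$, which forces $x\ge2/3$.

\textbf{Counting queries.}
By~\eqref{eq:test}, the output of a sound algorithm has $x\le1/2$ with probability at least $1-\delta$ in $M_0$, and with probability at most $\delta$ in $M_j$. Let $K_j$ be its number of queries to the pair $j$. By~\eqref{eq:change} and~\eqref{eq:kl},
\[
\E_{M_0}[K_j]\ge\frac{H^3}{216\,d^2}\log\frac1{4\delta}\ge\frac{H^5}{216\cdot40^2\,\eps^2\zeta^2}\log\frac1{4\delta}.
\]
Summing over the $nA\ge SA/5$ pairs $j$ proves the theorem.
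\end{proof}

The constraint in Case~2 is vacuous, so that instance also gives the lower bound $\Omega\big(SAH^3\eps^{-2}\log\frac1{4\delta}\big)$ under relaxed feasibility. This matches Theorem~\ref{thm:relaxed} up to logarithmic factors.

\end{document}
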